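\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{exmp}{Example}[section]

\title{\LARGE \bf Encroachment Structures in Group Formation Games:\\ A Short Proof with Equal Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the group formation game of Wang, Moharrami, Jin, Kempe, Brantingham, and Liu, a group gains from its members' resources and pays for the territory they span. Their main theorem says that, under conditions on the utility function, the graphs recording which groups encroach on which at an acceptance equilibrium are exactly the directed acyclic graphs (DAGs). We give a short proof in which all agents have the same resources and no induction is needed. The proof applies in every dimension $d\ge2$, provided that coverage is strictly increasing in the territory, and that utility is strictly decreasing in coverage and strictly increasing and unbounded in resources. The additional growth condition of the original theorem is not needed. Unboundedness can also be relaxed to a weaker condition, which is necessary whenever congruent territories have equal coverage.
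\end{abstract}

\section{Introduction}
A group that admits a distant member becomes richer, but also harder to hold together. Wang et al.~\cite{wang2021} model this tension by a game among agents in $\mathbb{R}^d$. The \emph{territory} of a group is the convex hull of its members, and its \emph{coverage} $D$ measures the size of the territory. Each member receives the utility $f(R,D)$, where $R$ is the group's total resources; $f$ is strictly increasing in $R$ and strictly decreasing in $D$. A partition is an \emph{Acceptance Equilibrium} (AE) if nobody gains by leaving to be alone, or by moving to a group willing to admit her. One group \emph{encroaches} on another if it has a member in the other's territory. The central question about the model is: \emph{which patterns of encroachment can be stable?}

The main theorem of \cite{wang2021} (Theorem~3 there) gives the answer. Cycles are easily excluded, and the theorem says that every DAG does occur in every dimension $d\ge 2$, under three conditions:
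\begin{enumerate}
\item coverage is strictly increasing in the territory;
\item $f$ is unbounded in $R$;\footnote{This condition is listed before the construction in \cite{wang2021}, but is not repeated in the statement of the theorem. Example~\ref{ex:bounded} shows that the statement is false if it is simply omitted.}
\item for all $r,D,\delta>0$,
\begin{equation}\label{eq:growth}
\limsup_{R\to\infty}\frac{f(R,D)}{f(R+r,D+\delta)}>1.
\end{equation}
\end{enumerate}
The proof thickens crossing segments into congruent territories, one per group. It then chooses a separate resource level for each group by backward induction, using \eqref{eq:growth} to make each group so rich that it rejects the members of all poorer ones. A further proposition verifies \eqref{eq:growth} for functions $g(R)/h(D)$ with $g$ subexponential.

We show (in Section~\ref{sec:structure}) that this hierarchy of resources can be avoided by giving every agent the same tiny resource. An agent outside a group's territory then adds almost nothing to its resources and a fixed amount to its coverage, so she is rejected. An agent inside the territory is admitted, but has no wish to move if her own group is larger and no more spread out. We arrange this by sorting the segments by coverage before matching them with the nodes of the DAG. The induction, the congruent territories, and condition \eqref{eq:growth} all disappear, and the theorem follows from conditions 1) and 2) alone. For example, it holds for $f(R,D)=e^R/(1+D)$, which violates \eqref{eq:growth}. The argument also covers an agent's option of leaving to be alone, a case that the proof in \cite{wang2021} does not treat.

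For completeness, we also reprove (in Section~\ref{sec:existence}) the convergence theorem of \cite{wang2021}, by a variant of a standard argument. Section~\ref{sec:structure} does not depend on it.

The work closest to ours is \cite{wang2021} itself, which contains the only earlier proof of the main theorem that we know. From it we keep the crossing segments, the placement of one agent per edge at a crossing, and group sizes that decrease along a topological order. The equal small resources and the sorting by coverage are our additions. There is also a journal version \cite{wang2024}, whose text we have not seen; all comparisons refer to the arXiv version of \cite{wang2021}. The model was extended to several types of agents in \cite{wang2025}. An AE is an individually stable partition in the sense of hedonic games \cite{dreze1980,bogomolnaia2002}. Games in which all members of a group receive the same utility were studied in \cite{farrell1988,caskurlu2022}. Making individuals negligible is a familiar idea from nonatomic games \cite{schmeidler1973}, although our games are finite. The one result we use from analysis is that a monotone real function on an interval has at most countably many discontinuities \cite[Theorem~4.30]{rudin1976}.

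\section{The Group Formation Game (GFG)}
The definitions in this section are those of \cite{wang2021}, phrased in terms of partitions.

\subsection{The model}
A game has a finite set of at least two agents. Agent $i$ has a location $x_i\in\mathbb{R}^d$ and a resource $r_i>0$. An outcome is a partition $\pi$ of the agents into \emph{groups}, and we write $R_G=\sum_{i\in G}r_i$.

\begin{assumption}\label{as:general}
Each nonempty set $G$ of agents has a \emph{power} $P_G\in\mathbb{R}$ and an effect $H_G\ge0$ on less powerful groups, both determined by its members. Every member of $G\in\pi$ receives
\[
U_G=P_G-\sum_{J\in\pi:\ P_J>P_G}H_J .
\]
\end{assumption}
By convention, $P_\emptyset=U_\emptyset=-\infty$.

\subsection{Equilibrium and Stability}
A \emph{move} transfers a nonempty subset $S$ of a group $G$ to a different group $G'$. We allow $G'=\emptyset$, in which case $S$ becomes a group of its own. The move is \emph{improving} if
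\begin{equation}\label{eq:move}
U_{G'\cup S}>U_G\quad\text{and}\quad U_{G'\cup S}\ge U_{G'},
\end{equation}
where the left-hand sides are evaluated after the move and the right-hand sides before it. That is, the movers gain and the receiving group does not object.

A partition is an \emph{Acceptance Equilibrium} (AE) if it has no improving move with $|S|=1$. It is a \emph{Strong Acceptance Equilibrium} (SAE) if it has no improving move at all.

\section{Existence of Equilibria and Convergence}\label{sec:existence}
The following is Theorem~1 of \cite{wang2021}. The proof there, like the one for hedonic games in \cite{caskurlu2022}, compares sorted vectors of utilities. It is enough to compare single groups by power and then by size, as the greedy algorithms in both papers do.

\begin{theo}\label{th:converge}
Under Assumption~\ref{as:general}, every sequence of improving moves is finite. Hence, improving moves lead from any partition to an SAE, and improving moves of single agents lead to an AE.
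\end{theo}

\begin{proof}
Say that $K$ \emph{outranks} $K'$ if $P_K>P_{K'}$, or if $P_K=P_{K'}$ and $|K|>|K'|$. Consider an improving move from $\pi$, and put $K=G'\cup S$. The function
\[
\phi(p)=p-\sum_{J\in\pi\setminus\{G,G'\}:\ P_J>p}H_J
\]
is strictly increasing, and $U_K\le\phi(P_K)$ after the move. If $P_G\ge P_{G'}$, then $U_G=\phi(P_G)$, so \eqref{eq:move} gives $P_K>P_G\ge P_{G'}$. Otherwise, $U_{G'}=\phi(P_{G'})$, so \eqref{eq:move} gives $P_K\ge P_{G'}>P_G$. Since $|K|>|G'|$, in both cases $K$ outranks $G$ and $G'$.

An infinite sequence would contain a cycle of partitions. Among the groups $G'\cup S$ formed along the cycle, take one, $K$, that no other outranks. Just before it is formed, $K$ is not a group, since it meets the source group and differs from it. So some move of the cycle destroys $K$, by using it as source or destination. That move forms a group outranking $K$, a contradiction.
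\end{proof}

\section{Structural Properties}\label{sec:structure}
We now come to the geometry of equilibria.

\begin{defi}
The \emph{territory} $X_G$ is the convex hull of $\{x_i\mid i\in G\}$. The \emph{encroachment graph} of a partition has the groups as nodes. For $G\ne G'$, it has the edge $(G,G')$ if and only if $x_i\in X_{G'}$ for some $i\in G$.
\end{defi}

\begin{assumption}\label{as:coverage}
The coverage of $G$ is $D_G=D(X_G)$, where $D(\cdot)$ is a real function on convex polytopes (including points and segments), and $X\subsetneq X'$ implies $D(X)<D(X')$.
\end{assumption}

\begin{assumption}\label{as:utility}
Utilities have the form $U_G=f(R_G,D_G)$, where $f$ is real-valued, strictly increasing in its first argument, and strictly decreasing in its second.
\end{assumption}

Assumption~\ref{as:utility} is a special case of Assumption~\ref{as:general} with $H=0$. No continuity is assumed. We write $D(z)$ for the coverage of a point $z$, and $D(X,z)$ for the coverage of the convex hull of $X\cup\{z\}$.

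\subsection{Encroachment Structures in AE}
We first recall the easy direction, with its proof from \cite{wang2021}.

\begin{prop}\label{pr:acyclic}
Under Assumptions~\ref{as:coverage} and~\ref{as:utility}, the encroachment graph of an AE has no directed cycle.
\end{prop}

\begin{proof}
Let $i\in G$ lie in the territory of another group $G'$. She would raise its resources without changing its coverage, so $G'$ would admit her. At an AE, therefore, $U_G\ge U_{G'\cup\{i\}}>U_{G'}$. Utility thus falls along every edge.
\end{proof}

For the converse, we only need that a very poor agent prefers a very rich group on a short segment to being alone.

\begin{defi}
The pair $(f,D)$ is \emph{viable} if there is a $\lambda>0$ such that, for every segment $L$ of length at most $\lambda$ and every $z\in L$,
\begin{equation}\label{eq:viable}
\lim_{r\to0^+}f(r,D(z))<\lim_{R\to\infty}f(R,D(L)).
\end{equation}
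\end{defi}

Both limits exist in $[-\infty,\infty]$ by monotonicity. If $f$ is unbounded in $R$, i.e., $f(R,D)\to\infty$ as $R\to\infty$ for each $D$, then viability is automatic.

Let $d\ge2$, let $(f,D)$ be viable, and let $\mathcal{G}$ be a DAG with $m\ge 1$ nodes. The construction has two parameters, a real number $R>0$ and an integer $N\ge2$.
\begin{enumerate}
\item In a plane in $\mathbb{R}^d$, take $m$ lines, no two parallel and no three concurrent. From each, cut a segment with all of that line's crossings strictly between its endpoints. Shrink the picture until all lengths are at most $\lambda$. Let $Z$ be the finite set of endpoints and crossings.
\item Number the segments $L_1,\dots,L_m$ so that their coverages $D_k=D(L_k)$ satisfy $D_1\le\dots\le D_m$. Number the nodes of $\mathcal{G}$ so that every edge $(k,l)$ has $k<l$.
\item Let $G_k$ consist of $N+m-k$ agents, each with resource $\epsilon=R/N$. For each edge $(k,l)$, put one of them at the crossing of $L_k$ and $L_l$. At least $N$ agents remain; put them at the endpoints of $L_k$, using both.
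\end{enumerate}

The territory of $G_k$ is $L_k$. An endpoint lies on only one segment, and a crossing on only two. So for $l\ne k$, the group $G_k$ has a member on $L_l$ exactly when $(k,l)$ is an edge, and the encroachment graph is $\mathcal{G}$. It remains to check stability.

\begin{lemma}\label{le:stable}
Under Assumptions~\ref{as:coverage} and~\ref{as:utility} and viability, there are $R$ and $N$ for which $G_1,\dots,G_m$ is an AE.
\end{lemma}

\begin{proof}
We choose $R$ and $N$ so that, for all $k$ and all $z\in Z$,
\begin{align}
f(\epsilon,D(z))&<f(R,D_k)&&\text{if }z\in L_k,\label{eq:alone}\\
f(R+m\epsilon,D(L_k,z))&<f(R,D_k)&&\text{if }z\notin L_k.\label{eq:reject}
\end{align}
By \eqref{eq:viable}, every sufficiently large $R$ makes \eqref{eq:alone} hold strictly in the limit $\epsilon\to0^+$. Fix such an $R$ at which the finitely many monotone functions $f(\cdot,D(L_k,z))$ are all continuous; this excludes only countably many values. Then \eqref{eq:reject} also holds strictly in the limit, because $D(L_k,z)>D_k$ for $z\notin L_k$. There are finitely many inequalities, so all of them hold for $\epsilon=R/N$ with $N$ large.

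Every group has resources at least $R$, and at most $R+m\epsilon$ after gaining a member. An agent $i\in G_k$ located at $z\in Z$ has three kinds of move.
\begin{itemize}
\item \emph{She leaves to be alone.} By \eqref{eq:alone}, $U_{\{i\}}<f(R,D_k)\le U_{G_k}$, so she loses.
\item \emph{She moves to $G_l$, and $z\notin L_l$.} By \eqref{eq:reject}, $U_{G_l\cup\{i\}}<f(R,D_l)\le U_{G_l}$, so she is rejected.
\item \emph{She moves to $G_l$, and $z\in L_l$.} Then $(k,l)$ is an edge, so $k<l$. Her new group has $|G_l|+1\le|G_k|$ members and coverage $D_l\ge D_k$, so she does not gain.
\end{itemize}
Hence, no single agent has an improving move.
\end{proof}

This proves the main theorem, without condition \eqref{eq:growth}.

\begin{theo}\label{th:main}
Let $d\ge2$, and let Assumptions~\ref{as:coverage} and~\ref{as:utility} hold. Suppose that $f$ is unbounded in $R$, or more generally that $(f,D)$ is viable. Then every DAG is the encroachment graph of an AE of some game in $\mathbb{R}^d$ with utility function $f$ and coverage function $D$. All agents of the game can be given the same resources.
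\end{theo}

\subsection{Scope of the Assumptions}
The proof of Theorem~\ref{th:main} is complete, and we close by examining its hypotheses. The proof in \cite{wang2021} uses the fact that congruent territories have equal coverage, which Theorem~\ref{th:main} does not require. For such coverage functions, viability is exactly the right condition.

\begin{prop}\label{pr:necessary}
Let Assumptions~\ref{as:coverage} and~\ref{as:utility} hold, and suppose that congruent polytopes have equal coverage. If the encroachment graph of some AE has an edge, then $(f,D)$ is viable.
\end{prop}

\begin{proof}
Let $(G,G')$ be an edge. If $X_{G'}$ were a single point, a member of $G$ would be located there, and $(G',G)$ would be an edge too, contrary to Proposition~\ref{pr:acyclic}. So $X_{G'}$ contains a segment of some length $\lambda>0$, and $D(L)\le D_{G'}$ for every segment $L$ of length at most $\lambda$. A member $i$ of $G'$ does not gain by leaving to be alone. Hence, for every point $z$,
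\[
f(r_i,D(z))=U_{\{i\}}\le U_{G'}\le f(R_{G'},D(L)).
\]
As $f$ is strictly increasing in $R$, this implies \eqref{eq:viable}.
\end{proof}

In particular, condition \eqref{eq:growth} is no substitute for unboundedness.

\begin{exmp}\label{ex:bounded}
Let $d=2$, and let $D$ be the perimeter, with a segment counted twice. Put $f(R,D)=g(R)/h(D)$, where $g(R)=2-1/(1+R)$, $h(0)=1$, and $h(D)=2+D$ for $D>0$. Assumptions~\ref{as:coverage} and~\ref{as:utility} hold. So does \eqref{eq:growth}, since the ratio there tends to $h(D+\delta)/h(D)>1$. For a segment of positive length, however, the left-hand side of \eqref{eq:viable} is $1$ and the right-hand side is less than $1$. By Proposition~\ref{pr:necessary}, no AE has any encroachment.
\end{exmp}

Two features of the construction can be changed if desired.

\subsubsection*{Full-dimensional territories}
Volume violates Assumption~\ref{as:coverage}, because it vanishes on all flat polytopes. For $f$ unbounded in $R$, however, strict monotonicity is needed only among polytopes with nonempty interior, which covers volume and surface area. After Step~1, replace each segment $L$ by $L+[-\eta,\eta]^d$ and its endpoints by the vertices of this polytope, keeping the crossing points. For small $\eta>0$, each vertex still lies in only one of the polytopes, and each crossing in only two. Take $N$ large enough to occupy all vertices. The rest of the proof is unchanged.

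\subsubsection*{Distinct locations}
The model allows agents to share a location, but this can be avoided when all single points have the same coverage. Add to $Z$ a point $z_k$ of $L_k$ close to an endpoint $a_k$, with no crossing in $[a_k,z_k]$. Keep one agent at each endpoint of $L_k$, and spread the other endpoint agents over the open segment $(a_k,z_k)$. For $y\in(a_k,z_k)$ and $l\ne k$, the point $z_k$ lies between $y$ and the crossing of $L_k$ and $L_l$, so $D(L_l,y)\ge D(L_l,z_k)$. Inequalities \eqref{eq:alone} and \eqref{eq:reject} for $z_k$ therefore imply the same inequalities for $y$.

\section{Conclusion and Future Work}
For strictly monotone coverage and utility functions that are viable, and in dimension at least two, every DAG is realized by an AE among agents with equal resources. Stability comes down to three comparisons, one for each kind of move.

Two questions remain. The diameter is not strictly increasing in the territory, so neither Theorem~\ref{th:main} nor the original theorem applies to it. Our argument also relies on a mover being negligible, which fails when a large part of a group moves together. It would be interesting to determine for which utility functions every DAG arises from an SAE.

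\end{document}
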